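# A Short Proof of Goemans' Theorem on Scheduling with Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans showed that a completion time relaxation of one-machine scheduling with release dates is a supermodular polyhedron. He also showed that, for integral data and an unbounded horizon, it is the projection of a time-indexed relaxation of Dyer and Wolsey. We give short, direct proofs of both statements. Supermodularity is read off the recursion for completion times, and an arbitrary point of the relaxation is lifted by placing the jobs one at a time.

## 1 Introduction

An instance of $1|r_j|\sum_j w_jC_j$ has a set $N=\{1,\dots,n\}$ of jobs, with processing times $p_j>0$, release dates $r_j\ge 0$ and weights $w_j\ge0$. Throughout, the jobs are numbered so that $r_1\le\dots\le r_n$. For $S\subseteq N$, write $p(S)=\sum_{j\in S}p_j$, $p^2(S)=\sum_{j\in S}p_j^2$ and $r(S)=\min_{j\in S}r_j$.

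Let $P$ be the convex hull of the completion time vectors of nonpreemptive schedules. Shifting the inequalities of Queyranne [7] gives the relaxation

$$Q=\Big\{C:\ \sum_{j\in S}p_jC_j\ge l(S)\ \text{ for all } S\subseteq N\Big\},$$

where $l(S)=p(S)r(S)+\frac12\big(p^2(S)+p(S)^2\big)$ and $l(\emptyset)=0$. Goemans [3] proved that the upper Dilworth truncation $g$ of $l$ is supermodular, so that $Q$ is a supermodular polyhedron in the variables $p_jC_j$. For integral data, he proved that $Q$ is the projection of the relaxation $(D)$ of Dyer and Wolsey [2] with unbounded horizon, and that the two relaxations have the same value. We reprove these statements without assuming any result on scheduling or on polymatroids.

The proof in [3] studies how the busy periods change when a job is added, and then lifts the greedy solution to $(D)$. The simplest proof known to us is that of Goemans, Queyranne, Schulz, Skutella and Wang [4]. They show that one preemptive priority schedule is optimal for both relaxations. This requires decomposing each initial segment of the priority order into tight sets and combining the resulting inequalities to certify optimality. Supermodularity then follows as for the conservation laws of Shanthikumar and Yao [8]. To pass from equal optimal values to equal polyhedra, one also needs a separation argument and a treatment of the unbounded directions.

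None of these steps appears in our proof, which has two independent parts. For supermodularity, we observe that $g$ is built from constants by operations that preserve nonnegative, nondecreasing supermodular functions. For the projection, we take any point of $Q$ and, starting with the job released last, slide each job along the free time until it has the prescribed average position. A single inequality of $Q$ shows that this is possible. Vertices and unbounded directions need no separate attention, and the objective function plays no role.

The tools have precedents. Lemma 1 and Theorem 2 are standard (see [3, 4]) and are proved here for completeness. The recursion in Theorem 3 is Lindley's [6]. The closure properties used there are familiar (see Topkis [9]), and related convexity properties of queues go back to Hajek [5]. The device of sliding a window of given mass until it has a given mean appears in Beiglböck and Juillet [1, Section 2.3], who use it to construct martingale couplings. Our contribution is the use of these devices for Goemans' theorem, in particular the argument of Lemma 4, which handles the release dates.

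## 2 Supermodularity of the relaxation

It is convenient to associate with a vector $C$ the vector $x$ given by $x_j=p_jC_j-p_j^2/2$, and to write $x(S)=\sum_{j\in S}x_j$. The inequality of $Q$ for a nonempty set $S$ then reads

$$x(S)\ \ge\ \int_{r(S)}^{r(S)+p(S)}t\,dt. \tag{1}$$

One lemma gives its validity both for schedules and for $(D)$.

**Lemma 1.** *Let $u:[0,\infty)\to[0,1]$ be a step function that vanishes before time $a\ge0$ and has integral $q<\infty$. Then $\int_0^\infty t\,u(t)\,dt\ge\int_a^{a+q}t\,dt$.*

*Proof.* Let $v$ be the indicator function of $[a,a+q)$. Then $(t-a-q)(u(t)-v(t))\ge0$ for every $t$. Integrate, and use $\int(u-v)=0$. ∎

As in [3], the *$S$-schedule* processes the jobs of $S$ in order of their indices, each as early as possible, and the remaining jobs afterwards. Denote its completion times by $C^{(S)}_j$, and let

$$g(S)=\sum_{j\in S}p_jC_j^{(S)},\qquad R=\Big\{C:\ \sum_{j\in S}p_jC_j\ge g(S)\ \text{ for all }S\subseteq N\Big\}.$$

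**Theorem 2.** *The function $g$ is the upper Dilworth truncation of $l$: the value $g(S)$ is the maximum of $\sum_i l(S_i)$ over all partitions $S_1,\dots,S_k$ of $S$. Moreover, $P\subseteq Q=R$.*

*Proof.* In a schedule, $x_j=\int_{C_j-p_j}^{C_j}t\,dt$. Lemma 1, applied to the indicator function of the times at which $S$ is processed, gives (1). Hence $P\subseteq Q$.

Applying this to the $S$-schedule gives $g(S)\ge\sum_i l(S_i)$ for every partition of $S$. Now cut $S$ in front of each job that starts at its release date in the $S$-schedule. Each resulting block $S_i$ occupies exactly $[r(S_i),r(S_i)+p(S_i))$, and so satisfies (1) with equality. For this partition, $g(S)=\sum_i l(S_i)$.

Thus each inequality of $R$ is a sum of inequalities of $Q$, and $g\ge l$. This shows that $Q=R$. ∎

For a set function $f$ and a job $k\notin S$, let $\Delta_kf(S)=f(S\cup\{k\})-f(S)$. Recall that $f$ is supermodular if and only if each $\Delta_kf$ is nondecreasing on the subsets of $N\setminus\{k\}$. Let $\chi_j(S)$ be $1$ if $j\in S$ and $0$ otherwise.

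**Theorem 3.** *The function $g$ is supermodular.*

*Proof.* Call a set function *good* if it is nonnegative, nondecreasing and supermodular. The nonnegative constants and the $\chi_j$ are good, and so are nonnegative combinations of good functions. If $f$ is good and $a$ is a constant, then $\max(f,a)$ and $\chi_jf$ are good as well. Indeed, their increments

$$\Delta_k\max(f,a)(S)=\min\big\{\Delta_kf(S),\ \max(f(S\cup\{k\})-a,\,0)\big\},$$

$$\Delta_k(\chi_jf)(S)=\begin{cases}\chi_j(S)\,\Delta_kf(S)&\text{if }k\ne j,\\ f(S\cup\{j\})&\text{if }k=j,\end{cases}$$

are nonnegative and nondecreasing in $S$. Consequently, the functions

$$c_0=0,\qquad c_j=\max(c_{j-1},r_j)+p_j\chi_j\quad(j=1,\dots,n)$$

are all good.

Let $j\in S$, and let $i$ be the previous job of $S$, with $i=0$ if there is none. Since the release dates are sorted,

$$c_j(S)=\max\big(c_i(S),r_{i+1},\dots,r_j\big)+p_j=\max\big(c_i(S),r_j\big)+p_j.$$

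This is the rule that defines the $S$-schedule, so $c_j(S)=C_j^{(S)}$. Therefore $g=\sum_jp_j\chi_jc_j$ is good. ∎

## 3 Projection of the time-indexed relaxation

In this section the $r_j$ and $p_j$ are integers. The relaxation of Dyer and Wolsey has a variable $y_{j\tau}\ge0$ for each job $j$ and each slot $\tau=0,1,\dots,T$, with $y_{j\tau}=0$ for $\tau<r_j$. Its constraints are

$$(D)\qquad \sum_jy_{j\tau}\le1,\qquad \sum_\tau y_{j\tau}=p_j,\qquad C_j=\frac{p_j}2+\frac1{p_j}\sum_\tau\Big(\tau+\frac12\Big)y_{j\tau},$$

for all $\tau$ and all $j$. The last one says that $x_j=\sum_\tau(\tau+\frac12)y_{j\tau}$. We allow $T=\infty$, in which case the series must converge. Let $Z_D$ and $Z_R$ be the optimal values of $\min\sum_jw_jC_j$ over $(D)$ and over $R$.

Integrality of the processing times is also used in [3], and it cannot be dropped. For one job with $r_1=0$ and $p_1=\frac12$, the polyhedron $R$ contains $C_1=\frac12$, whereas $(D)$ forces $C_1\ge\frac34$.

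Below, a *time set* is a finite union of intervals of the form $[a,b)$. Its length is denoted by $|A|$, and its *cost* is

$$m(A)=\int_A\Big(\lfloor t\rfloor+\frac12\Big)dt.$$

On an interval with integral endpoints, the cost equals the integral of $t$. We can therefore write (1) as

$$x(S)\ \ge\ m\big([r(S),\,r(S)+p(S))\big). \tag{2}$$

The next lemma is the heart of the proof.

**Lemma 4.** *For every $C\in Q$, there are disjoint time sets $A_j\subseteq[r_j,\infty)$ with $|A_j|=p_j$ and $m(A_j)=x_j$ for all $j$.*

*Proof.* We choose the sets in the order $A_n,A_{n-1},\dots,A_1$. Call a time *free* if it belongs to no set chosen so far. We maintain the following property:

$$\text{no free time lies between two points of the same set }A_i. \tag{3}$$

Suppose that it is the turn of job $j$. For $s\ge r_j$, let the *window* $W(s)$ consist of the first $p_j$ units of free time from $s$ on. Precisely, $W(s)$ is the free part of $[s,e(s))$, where $e(s)$ is the largest number for which this part has length $p_j$. The time $e(s)$ is free, since otherwise it could be increased.

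Any window taken as $A_j$ preserves (3). The cost $m(W(s))$ tends to infinity with $s$. It is also continuous in $s$, because moving $s$ by $\delta$ exchanges at most $\delta$ units of time. By the intermediate value theorem, a window of cost $x_j$ exists provided that

$$m(W(r_j))\le x_j.$$

To prove this, let $b=e(r_j)$. Every set $A_i$ already chosen lies in $[r_j,\infty)$, since $r_i\ge r_j$. As $b$ is free, (3) shows that $A_i$ lies entirely before $b$ or entirely after it. Let $S$ consist of $j$ and the jobs placed before time $b$. Then $W(r_j)$ and the sets $A_i$, $i\in S\setminus\{j\}$, partition $[r_j,b)$. Hence $r(S)=r_j$ and $r(S)+p(S)=b$, and (2) gives

$$m(W(r_j))+x(S\setminus\{j\})=m([r_j,b))\le x(S).$$

Subtracting $x(S\setminus\{j\})$ completes the proof. ∎

**Theorem 5.** *For integral data and $T=\infty$, the projection of $(D)$ onto the variables $C$ is $R$. Every point of $R$ lifts to a solution with finitely many nonzero entries.*

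*Proof.* By Theorem 2, we may replace $R$ by $Q$. If $(y,C)$ satisfies $(D)$, then Lemma 1 with $u(t)=\sum_{j\in S}y_{j\lfloor t\rfloor}$ gives (1), so $C\in Q$.

Conversely, given $C\in Q$, take the sets of Lemma 4 and let $y_{j\tau}=|A_j\cap[\tau,\tau+1)|$. This is zero for $\tau<r_j$ and for all large $\tau$. Disjointness gives $\sum_jy_{j\tau}\le1$. Finally, $\sum_\tau y_{j\tau}=|A_j|=p_j$ and $\sum_\tau(\tau+\frac12)y_{j\tau}=m(A_j)=x_j$. ∎

In particular, $Z_D=Z_R$ when $T=\infty$. In [3], the finite horizon is an upper bound on the makespan. Feasibility is in fact enough.

**Theorem 6.** *For integral data and nonnegative weights, $Z_D=Z_R$ for every $T$ for which $(D)$ is feasible.*

*Proof.* Theorem 5 gives $Z_D\ge Z_R$. Among the optimal points of $R$, choose $C$ with $\sum_jC_j$ smallest, and lift it to $y$ by Theorem 5. It suffices to show that the last slot $\tau$ used by $y$ is at most $T$.

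Let $a\in\{0,\dots,\tau\}$ be smallest such that the slots $a,\dots,\tau-1$ are full. Every job $j$ that uses one of the slots $a,\dots,\tau$ has $r_j\ge a$. Otherwise, moving a little of it to slot $a-1$, which is not full, would give a point of $R$ with smaller $C_j$ and the same other coordinates. These jobs have total processing time greater than $\tau-a$. Every feasible solution must therefore use a slot numbered $\tau$ or higher, and so $\tau\le T$. ∎

## 4 Further consequences

Both arguments give a little more than was needed. The proof of Theorem 3 works term by term, so $S\mapsto\sum_{j\in S}w_jC_j^{(S)}$ is supermodular for all nonnegative weights, and not only for $w_j=p_j$.

Lemma 4 used integrality only to pass from (1) to (2). With the cost $m(A)=\int_At\,dt$, it holds for real data with the same proof. If job $j$ is processed during $A_j$, the number $M_j=\frac1{p_j}\int_{A_j}t\,dt$ is its *mean busy time* [4]. We obtain the following description of $Q$, in which no convex hull is taken.

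**Corollary 7.** *For real data, $C\in Q$ if and only if $(C_j-p_j/2)_{j\in N}$ is the vector of mean busy times of a preemptive schedule. The schedule can be chosen with at most $n-1$ preemptions, and for every instance some point of $Q$ requires that many.*

*Proof.* The equivalence follows from Lemmas 1 and 4. The endpoints $s$ and $e(s)$ of the $n$ chosen windows cut the time axis into at most $2n-1$ bounded intervals, each of which is idle or belongs to a single job. So there are at most $n-1$ preemptions.

For $M\ge r_n+p(N)/2$, the point with $C_j=M+p_j/2$ for all $j$ satisfies (1). Two jobs that are not preempted cannot have the same mean busy time, so any schedule for this point preempts at least $n-1$ jobs. ∎
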